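\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The least loss of parameter-free linear controllers]{The Least Loss of Parameter-Free Linear Controllers in Multiscale Linear-Quadratic Control with Non-Degenerate Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

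\begin{abstract}
For the finite-horizon slow-fast linear-quadratic problem with multiplicative noise, Goldys, Tessitore, Yang and Zhou constructed a feedback which does not involve the scale parameter $\eps$ and whose cost exceeds the optimum by $O(\eps)$. Assuming that the averaged slow and fast noises are each non-degenerate, we determine how far this can be improved by $\eps$-independent causal linear controllers with finite gain and arbitrary memory. Every such controller loses at least $(c_*+o(1))\eps$, where $c_*$ is explicit and is positive on a non-empty open set of data. A compensator with the dimension of the slow state attains $c_*$, and it can beat the known feedback by an arbitrarily large constant factor. We also compute the term of order $\sqrt\eps$ in the value function. It need not vanish, so the rate $O(\eps)$ stated in that work for the value function is false in general.
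\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with controllers which do not know the speed of the system that they control. On a finite interval $[0,T]$, a slow state $X_1\in\R^{n_1}$ and a fast state $X_2\in\R^{n_2}$ evolve according to
\begin{equation}\label{state}
\begin{cases}
dX_1=[A_{11}X_1+A_{12}X_2+B_1u]\,dt+[C_{11}X_1+C_{12}X_2+D_1u]\,dW,\\
dX_2=\frac1\eps[A_{21}X_1+A_{22}X_2+B_2u]\,dt+\frac1{\sqrt\eps}[C_{21}X_1+C_{22}X_2+D_2u]\,dW,\\
X_1(0)=x_1,\quad X_2(0)=x_2,
\end{cases}
\end{equation}
and a quadratic cost is to be minimised. The optimal feedback depends on the small parameter $\eps$, which is often poorly known. We call the excess of the cost of a control over the optimal cost its \emph{loss}, and ask how small the loss of a linear controller designed without $\eps$ can be.

For the deterministic regulator on an infinite horizon, the parameter-free composite feedback of Chow and Kokotovi\'c \cite{CK} has loss $O(\eps^2)$. With multiplicative noise, Dragan, Mukaidani and Shi \cite{DMS} obtained, also on an infinite horizon, a parameter-free gain with error $O(\sqrt\eps)$ and loss $O(\eps)$. Goldys, Tessitore, Yang and Zhou \cite{GTYZ} treated the finite horizon. They solved a coupled differential-algebraic Riccati equation and derived from it a feedback $u=\ov F(t)X$ with loss $O(\eps)$. Later work on non-linear problems, such as \cite{BK,GT}, concerns the convergence of the value function. In portfolio theory with a fast factor, a correction of order $\sqrt\eps$ caused by correlated noises is well known \cite{FSZ,FHS}, and Hu \cite{Hu} proved the optimality of a zeroth order strategy within a family of competitors. That comparison is made at order $\sqrt\eps$, where the losses studied here are invisible. We know of no earlier lower bound for parameter-free controllers of \eqref{state}.

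Our main result, Theorem \ref{thm:main}, is such a bound with the exact constant. It covers all $\eps$-independent causal linear controllers with finite $L^2$ gain. These include time-varying gains, delays and dynamic compensators of any order, and they may be tuned to the initial state. Besides the hypotheses of \cite{GTYZ}, we assume that the averaged covariances of the slow noise and of the fast noise are each positive definite (Assumption \ref{ass:nd}). Then
\[
\min_{\text{controllers}}\ \lim_{\eps\to0}\ \frac{\text{loss}}{\eps}=c_*=c_{\rm fast}+c_{\rm layer}+c_{\rm slow},
\]
with three explicit non-negative terms. The feedback of \cite{GTYZ} is in general not a minimiser. It becomes one when a compensator of dimension $n_1$ is added. Examples show that $c_*>0$ on a non-empty open set of data, that the compensator can reduce the constant by an arbitrarily large factor, and that the hypothesis on the fast noise cannot be dropped.

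The reason is as follows. The optimal gain contains a term of size $\sqrt\eps$, which a parameter-free controller must manufacture from its observations. The fluctuation of the fast state, divided by $\sqrt\eps$, is close to white noise, so integrating it produces a slow signal of exactly this size. The compensator exploits this. Conversely, an operator which maps white noise to a process of finite energy is Hilbert--Schmidt. We deduce that a linear controller with loss $O(\eps)$ can add to $\ov FX$ only an integral of the fast fluctuation against a square integrable kernel. Such a signal follows neither the fast oscillations nor the terminal layer of the optimal control, and the best kernel is found by linear regression.

The same analysis gives the expansion of the value function up to $O(\eps)$, with no non-degeneracy assumption (Theorem \ref{thm:value}). In Example \ref{ex:scalar} it reads $1+2\sqrt\eps+O(\eps)$. This contradicts the rate $O(\eps)$ in Theorem 6.2, Corollary 6.3 and Theorem 7.4 of \cite{GTYZ}, where the Tikhonov theorem is applied to a vector field that is smooth in $\sqrt\eps$ but not in $\eps$. The existence results of \cite{GTYZ} and its bound on the loss remain true.

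Section \ref{sec:form} defines the problem and the class of controllers. In Section \ref{sec:ric} we expand the optimal gain, and in Section \ref{sec:loop} we study the closed-loop system. Section \ref{sec:struct} identifies the linear controllers with loss $O(\eps)$ and computes their loss. The main theorems are in Section \ref{sec:main} and the examples in Section \ref{sec:ex}.

\section{Mathematical Formulation}\label{sec:form}

\subsection{Notation}
We put $\mu=\sqrt\eps$, $\tau=(T-t)/\eps$ and $n=n_1+n_2$. A star denotes the transpose or adjoint, a dot the derivative in time, and $|v|^2_\Delta=\langle\Delta v,v\rangle$. The inner product and norm of $L^2(0,T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The Brownian motion $W$ is one-dimensional, and $\A$ is the space of processes, predictable for its augmented filtration, with $\|v\|_\A^2=\E\|v\|^2<\infty$. The positive constants $K$ and $\gamma$ may change from line to line. They may depend on the data, the initial state and the controller, but not on $\eps$ or $t$. All estimates are for sufficiently small $\eps$.

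\subsection{Problem Formulation}
Let $A,B,C,D$ be the constant block matrices formed from the coefficients $A_{ij},B_i,C_{ij},D_i$, and let $X$ and $x$ be the stacked state and initial state. For an $\R^k$-valued $u\in\A$, define the cost, the value and the loss by
\[
J^\eps(u)=\frac12\E\int_0^T\big(|X|_Q^2+|u|_R^2\big)dt,\qquad V^\eps=\inf_{u\in\A}J^\eps(u),\qquad \mathcal E^\eps(u)=J^\eps(u)-V^\eps .
\]
The following assumption is equivalent to that of \cite{GTYZ}.

\begin{assumption}\label{ass:main}
The matrices $Q$ and $R$ are positive definite, and $[A_{22},C_{22}]$ is $L^2$-stable: every solution of $dy=A_{22}y\,dt+C_{22}y\,dW$ satisfies $\E\int_0^\infty|y|^2dt<\infty$.
\end{assumption}

Recall that $L^2$-stability means that the operator $L\mapsto A_{22}^*L+LA_{22}+C_{22}^*LC_{22}$ on symmetric matrices is Hurwitz. It implies that $A_{22}$ is Hurwitz.

\begin{definition}\label{def:contr}
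A \emph{parameter-free linear controller} is a rule $u=u_0+\mathcal KX$, where $u_0\in L^2(0,T;\R^k)$ and $\mathcal K:L^2(0,T;\R^n)\to L^2(0,T;\R^k)$ is linear, bounded and causal. Causality means that $\mathcal Ky=0$ on $[0,t]$ whenever $y=0$ on $[0,t]$. The deterministic pair $(u_0,\mathcal K)$ may depend on $A,B,C,D,Q,R,T,x$, but not on $\eps$.
\end{definition}

Causality gives $\int_0^t|\mathcal Ky|^2\le\|\mathcal K\|^2\int_0^t|y|^2$. By Picard iteration, the closed-loop equation therefore has a unique solution for each $\eps$, and $u\in\A$.

We write the Riccati equation in a compact form. For a symmetric $n_1\times n_1$ matrix $p$ and a pair $q=(q_1,q_2)$, with $q_1\in\R^{n_1\times n_2}$ and $q_2$ symmetric, define the following functions of $(p,q,\mu)$:
\begin{gather}
\Pi=\begin{pmatrix}p&\mu^2q_1\\q_1^*&q_2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}p&\mu q_1\\\mu q_1^*&q_2\end{pmatrix},\notag\\
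\Delta=R+D^*\Gamma D,\qquad F=-\Delta^{-1}(B^*\Pi+D^*\Gamma C),\notag\\
\mathcal R=(A+BF)^*\Pi+\Pi^*(A+BF)+(C+DF)^*\Gamma(C+DF)+Q+F^*RF.\label{calR}
\end{gather}
Let $f=\mathcal R_{11}$ and $g=(\mathcal R_{12},\mathcal R_{22})$.

\begin{lemma}\label{lem:opt}
Under Assumption \ref{ass:main}, the system
\[
-\dot p^\eps=f(p^\eps,q^\eps,\mu),\qquad-\eps\dot q^\eps=g(p^\eps,q^\eps,\mu),\qquad p^\eps(T)=0,\quad q^\eps(T)=0,
\]
has a solution on $[0,T]$ with $P^\eps=\left(\begin{smallmatrix}p^\eps&\eps q_1^\eps\\\eps(q_1^\eps)^*&\eps q_2^\eps\end{smallmatrix}\right)\ge0$. Let $F^\eps$ and $\Delta^\eps$ be the values of $F$ and $\Delta$ along it. Then $\Delta^\eps\ge R$, $V^\eps=\frac12\langle P^\eps(0)x,x\rangle$, and
\begin{equation}\label{square}
\mathcal E^\eps(u)=\frac12\E\int_0^T|u-F^\eps X|^2_{\Delta^\eps}\,dt,\qquad u\in\A.
\end{equation}
\end{lemma}
\begin{proof}
This is the standard theory \cite[Chapter 6, Theorems 6.1 and 7.2]{YZ}, written in blocks. Formula \eqref{square} is the usual completion of squares.
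\end{proof}

\section{Expansion of the Riccati equation}\label{sec:ric}

In this section we expand $F^\eps$ by the classical boundary-layer method \cite{KKO}, keeping track of the powers of $\mu$. The reduced system is
\begin{equation}\label{reduced}
-\dot{\ov p}=f(\ov p,\ov q,0),\qquad g(\ov p,\ov q,0)=0,\qquad \ov p(T)=0.
\end{equation}
A bar over a function of $(p,q,\mu)$ denotes its value at $(\ov p(t),\ov q(t),0)$. We also set $\ov A=A+B\ov F$ and $\ov C=C+D\ov F$. The expression \eqref{calR} is stationary in $F$, so its first variation at this point is
\begin{equation}\label{variation}
\delta\mathcal R=\ov A^*\,\delta\Pi+\delta\Pi^*\,\ov A+\ov C^*\,\delta\Gamma\,\ov C.
\end{equation}

\begin{lemma}\label{lem:red}
Let Assumption \ref{ass:main} hold.
\begin{enumerate}
\item System \eqref{reduced} has a smooth solution with $\ov p\ge0$ and $\ov q_2\ge0$ such that, for every $t$, the pair $[\ov A_{22},\ov C_{22}]$ is $L^2$-stable and $\partial_qg(\ov p,\ov q,0)$ is Hurwitz.
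\item The solution of $d\widetilde q/d\tau=g(0,\widetilde q,0)$, $\widetilde q(0)=0$, is global, has $\widetilde q_2\ge0$, and satisfies $|\widetilde q(\tau)-\ov q(T)|\le Ke^{-\gamma\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take two facts from \cite{GTYZ}, both of which concern only $\mu=0$. The first is the existence of a continuous solution of \eqref{reduced} with the stated positivity and $L^2$-stability (Theorem 5.3, Corollary 5.4 and the proof of Lemma 5.2 there). The second is that $\widetilde q_2$, which solves a closed standard Riccati equation, is global, non-negative and tends to $\ov q_2(T)$ (Lemma 5.2(3) there).

By \eqref{variation}, $\partial_qg$ is block triangular, with diagonal blocks $q_1\mapsto q_1\ov A_{22}$ and $q_2\mapsto\ov A_{22}^*q_2+q_2\ov A_{22}+\ov C_{22}^*q_2\ov C_{22}$. Both are Hurwitz, and smoothness follows from the implicit function theorem. The equation for $\widetilde q_1$ is affine, its coefficients converge, and the limit of its linear part is $q_1\mapsto q_1\ov A_{22}(T)$. Hence $\widetilde q\to\ov q(T)$. The convergence is exponential because the linearisation at this equilibrium is Hurwitz.
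\end{proof}

Given functions $(p',q')$ of time and a function $h$ of $(p,q,\mu)$, we write
\[
h'(t)=\frac{d}{d\mu}\Big|_{\mu=0}h(\ov p+\mu p',\ov q+\mu q',\mu).
\]
We choose $(p',q')$ to solve the linear system
\begin{equation}\label{first}
-\dot p'=f',\qquad g'=0,\qquad p'(T)=0.
\end{equation}
It has a unique smooth solution since $\partial_qg$ is invertible. In particular $F'=(F_1',F_2')$ is given by
\begin{equation}\label{Fprime}
F'=-\ov\Delta^{-1}(B^*\Pi'+D^*\Gamma'\ov C),\qquad
\Pi'=\begin{pmatrix}p'&0\\(q_1')^*&q_2'\end{pmatrix},\qquad
\Gamma'=\begin{pmatrix}p'&\ov q_1\\\ov q_1^*&q_2'\end{pmatrix}.
\end{equation}
For the terminal layer we write $\widetilde h(\tau)=h(0,\widetilde q(\tau),0)$ and $\widehat h(\tau)=\widetilde h(\tau)-\ov h(T)$. Thus $\widehat h=O(e^{-\gamma\tau})$.

The next lemma will be used for both the Riccati equation and the moments of the state.

\begin{lemma}\label{lem:ode}
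Let $\mathsf A(t)$ be a $C^1$ family of Hurwitz matrices on $[0,T]$. There is $\delta>0$ for which the following holds. Suppose that $|\mathsf A^\eps(t)-\mathsf A(t)|\le\delta+K_0e^{-\gamma_0t/\eps}$ on an interval $[0,t_1]\subset[0,T]$, where $K_0,\gamma_0>0$ are fixed. Then the evolution matrix of $\eps\dot y=\mathsf A^\eps y$ is bounded by $Ke^{-\gamma(t-s)/\eps}$ for $s\le t\le t_1$. Suppose further that $0\le\alpha\le1$, $\beta\ge\eps$, $a(0)=0$, $|b(0)|\le K_0\alpha$ and, on $[0,t_1]$,
\[
|\dot a|\le K_0\big(|a|+|b|+\beta+e^{-\gamma_0t/\eps}\big),\qquad
|\eps\dot b-\mathsf A^\eps b|\le K_0\big(|a|+\beta+\alpha e^{-\gamma_0t/\eps}\big).
\]
Then $|a|\le K\beta$ and $|b|\le K(\beta+\alpha e^{-\gamma t/\eps})$ there. The constants do not depend on $t_1,\alpha,\beta$.
\end{lemma}
\begin{proof}
Let $L(t)>0$ solve $\mathsf A^*L+L\mathsf A=-I$. For small $\delta$ and $\eps$,
\[
\eps\frac d{dt}\langle Ly,y\rangle\le\big(-2\gamma+Ke^{-\gamma_0t/\eps}\big)\langle Ly,y\rangle,
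\]
where we may take $\gamma<\gamma_0$. Integration gives the first claim. Variation of constants then gives $|b(t)|\le K(\beta+\alpha e^{-\gamma t/\eps}+\sup_{s\le t}|a(s)|)$. Insert this in the inequality for $\dot a$, integrate, and apply Gronwall's inequality.
\end{proof}

\begin{theorem}\label{thm:exp}
Under Assumption \ref{ass:main}, uniformly on $[0,T]$, we have $q^\eps=O(1)$ and
\begin{gather}
p^\eps=\ov p+\mu p'+O(\eps),\qquad \Delta^\eps=\ov\Delta+\widehat\Delta(\tau)+O(\mu),\notag\\
F^\eps=\ov F+\mu F'+\widehat F(\tau)+O(\eps+\mu e^{-\gamma\tau}).\label{Fexp}
\end{gather}
In particular,
\begin{equation}\label{Fint}
\int_0^T\eps^{-1}|F^\eps-\ov F|^2dt\le K.
\end{equation}
\end{theorem}
\begin{proof}
Set $p^a=\ov p+\mu p'$ and $q^a=\ov q+\mu q'+\widehat q(\tau)$. Consider the points $z_\theta=(p^a,\ov q+\mu q'+\theta\widehat q,\mu)$, $0\le\theta\le1$. Treating the cases $T-t\le\mu$ and $T-t>\mu$ separately, we see that they lie within $O(\mu)$ of a fixed compact convex subset of $\{p\ge0,\ q_2\ge0,\ \mu=0\}$. On a neighbourhood of this set $\Delta\ge R/2$, so each $h\in\{f,g,F,\Delta\}$ is smooth there.

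We have $h(z_0)=\ov h+\mu h'+O(\eps)$ and $h(z_1)-h(z_0)=\int_0^1\partial_qh(z_\theta)\widehat q\,d\theta$. Replacing $z_\theta$ by $(0,\ov q(T)+\theta\widehat q,0)$ turns this integral into $\widehat h(\tau)$, with an error of at most $K(\mu+\eps\tau)|\widehat q(\tau)|$. Therefore
\begin{equation}\label{composite}
h(p^a,q^a,\mu)=\ov h+\mu h'+\widehat h(\tau)+O(\eps+\mu e^{-\gamma\tau}).
\end{equation}
Since $\ov g=g'=0$ and $d\widehat q/d\tau=\widehat g$, it follows that
\[
-\dot p^a=f(p^a,q^a,\mu)+O(\eps+e^{-\gamma\tau}),\qquad
-\eps\dot q^a=g(p^a,q^a,\mu)+O(\eps+\mu e^{-\gamma\tau}).
\]
Let $a=p^\eps-p^a$ and $b=q^\eps-q^a$, so that $a(T)=0$ and $b(T)=O(\mu)$. While $|a|+|b|$ stays below a small constant $\delta_1$,
\[
g(p^\eps,q^\eps,\mu)-g(p^a,q^a,\mu)=\mathsf A^\eps b+O(|a|),\qquad \mathsf A^\eps=\int_0^1\partial_qg(p^a,q^a+\theta b,\mu)\,d\theta,
\]
and $\mathsf A^\eps$ is within $K(\delta_1+\mu+e^{-\gamma\tau})$ of $\partial_qg(\ov p,\ov q,0)$. Apply Lemma \ref{lem:ode} in reversed time with $\alpha=\mu$ and $\beta=\eps$. It gives $a=O(\eps)$ and $b=O(\eps+\mu e^{-\gamma\tau})$. For small $\eps$ the level $\delta_1$ is thus never reached, and these bounds hold on $[0,T]$. Together with \eqref{composite}, they prove the theorem.
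\end{proof}

\section{Asymptotics of the closed-loop system}\label{sec:loop}

We next separate the fast state from its equilibrium. Define
\[
\Lambda=\ov A_{22}^{-1}\ov A_{21},\qquad A_0=\ov A_{11}-\ov A_{12}\Lambda,\qquad N=\begin{pmatrix}I\\-\Lambda\end{pmatrix},\qquad Z=X_2+\Lambda X_1,
\]
so that $X=NX_1+\binom0Z$. Let $\Phi(t,s)$ and $U(t,s)$ be the evolution matrices of $\dot y=A_0y$ and $\eps\dot y=\ov A_{22}y$. Lemma \ref{lem:ode} gives $|U(t,s)|\le Ke^{-\gamma(t-s)/\eps}$ for $s\le t$.

Any $u\in\A$ can be written as $u=\ov FX+\mu w$ with $w\in\A$. Put $\sigma=\ov CX+\mu Dw$ and $dM=\sigma\,dW$, with slow and fast blocks $M_1,M_2$. Then \eqref{state} becomes
\begin{equation}\label{loop}
\begin{cases}
dX_1=(A_0X_1+\ov A_{12}Z+\mu B_1w)\,dt+dM_1,\\
\eps\,dZ=(\ov A_{22}Z+\mu B_2w)\,dt+\mu\,dM_2+\eps\,d(\Lambda X_1).
\end{cases}
\end{equation}
We write $\ov X,\ov Z,\ov\sigma,\ov M$ for these processes when $w=0$. They still depend on $\eps$.

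\begin{lemma}\label{lem:apriori}
Under Assumption \ref{ass:main}, for every $w\in\A$ and $t\in[0,T]$,
\begin{equation}\label{diff}
\E|\ov X(t)|^2\le K,\qquad
\E|X(t)-\ov X(t)|^2\le K\int_0^t\big(\eps+e^{-\gamma(t-s)/\eps}\big)\E|w(s)|^2ds.
\end{equation}
Consequently,
\begin{equation}\label{apriori}
\E|X(t)|^2\le K\Big(1+\E\int_0^t|w|^2ds\Big),\qquad \|X-\ov X\|_\A+\|\sigma-\ov\sigma\|_\A\le K\mu\|w\|_\A.
\end{equation}
\end{lemma}
\begin{proof}
Let $L(t)>0$ solve $\ov A_{22}^*L+L\ov A_{22}+\ov C_{22}^*L\ov C_{22}=-I$. Put $m_1=\E|X_1|^2$, $m_2=\E|Z|_L^2$ and $r=\E|w|^2$. The diffusion coefficient of $\mu Z$ is $\ov C_{22}Z+O(|X_1|+\mu|Z|+\mu|w|)$. It\^o's formula and Young's inequality therefore give
\[
\dot m_1\le K(m_1+m_2+\eps r),\qquad \eps\dot m_2\le-\gamma m_2+K(m_1+\eps r),
\]
with constants independent of $x$. The second inequality yields $\int_0^tm_2\le K\eps|x|^2+K\int_0^t(m_1+\eps r)$. By the first and Gronwall's inequality, $m_1(t)\le K(|x|^2+\eps\int_0^tr)$. Returning to the second, we obtain
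\[
m_1(t)+m_2(t)\le K|x|^2+K\int_0^t\big(\eps+e^{-\gamma(t-s)/\eps}\big)r(s)\,ds.
\]
Apply this with $w=0$ to $\ov X$, and with $x=0$ to $X-\ov X$.
\end{proof}

The following lemma makes precise the statement that $Z/\mu$ is close to white noise.

\begin{lemma}\label{lem:white}
Let Assumption \ref{ass:main} hold and let $\phi\in L^2(0,T;\R^{n_2})$ vanish on $(t,T]$. Then
\begin{equation}\label{whitebound}
\E\big|\mu^{-1}(\phi,Z)\big|^2\le K\|\phi\|^2\Big(1+\E\int_0^t|w|^2ds\Big).
\end{equation}
If $w=w^\eps$ is bounded in $\A$ as $\eps\to0$, then
\begin{equation}\label{whitelimit}
\mu^{-1}(\phi,Z)+\int_0^T\big\langle\phi,\ov A_{22}^{-1}(d\ov M_2+B_2w\,ds)\big\rangle\longrightarrow0\quad\text{in }L^2(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi(s)=\eps^{-1}\int_s^TU(r,s)^*\phi(r)\,dr$ solves $-\eps\dot\psi=\ov A_{22}^*\psi+\phi$ and vanishes on $[t,T]$. Young's convolution inequality and the Cauchy--Schwarz inequality give $\|\psi\|+\mu\sup|\psi|\le K\|\phi\|$. By It\^o's formula for $\langle\psi,\eps Z\rangle$,
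\begin{equation}\label{dual}
\mu^{-1}(\phi,Z)=\mu\langle\psi(0),Z(0)\rangle+\int_0^t\big\langle\psi,\,dM_2+B_2w\,ds+\mu\,d(\Lambda X_1)\big\rangle.
\end{equation}
The stochastic integrals here have second moments at most
\[
K\,\E\int_0^t|\psi|^2|\sigma|^2ds\le K\|\psi\|^2\sup_{s\le t}\E|X(s)|^2+K\eps\sup|\psi|^2\;\E\int_0^t|w|^2ds.
\]
Using \eqref{apriori}, and the Cauchy--Schwarz inequality for the remaining terms, we obtain \eqref{whitebound}.

Both terms of \eqref{whitelimit} are bounded by $K\|\phi\|$ in $L^2(\Omega)$. We may therefore assume that $\phi$ is smooth with $\phi(T)=0$. Put $\psi_0=-(\ov A_{22}^*)^{-1}\phi$. The difference $y=\psi-\psi_0$ solves $-\eps\dot y=\ov A_{22}^*y+\eps\dot\psi_0$ with $y(T)=0$, so $\sup|y|=O(\eps)$. Since $\|\sigma-\ov\sigma\|_\A=O(\mu)$, identity \eqref{dual} shows that the expression in \eqref{whitelimit} is $O(\mu)$.
\end{proof}

The averaged second moments $S_1,S_2$ and the averaged noise covariance $\Sigma=(\Sigma_{ij})$ are defined by the linear system
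\begin{equation}\label{moments}
\begin{cases}
S=NS_1N^*+\diag(0,S_2),\qquad\Sigma=\ov CS\ov C^*,\\
\dot S_1=A_0S_1+S_1A_0^*+\Sigma_{11},\qquad S_1(0)=x_1x_1^*,\\
0=\ov A_{22}S_2+S_2\ov A_{22}^*+\Sigma_{22}.
\end{cases}
\end{equation}
In the last equation $S_2$ appears through the Hurwitz operator $\mathcal L:S_2\mapsto\ov A_{22}S_2+S_2\ov A_{22}^*+\ov C_{22}S_2\ov C_{22}^*$. Hence \eqref{moments} has a unique solution, which is smooth.

\begin{lemma}\label{lem:mom}
Under Assumption \ref{ass:main}, up to errors $O(\mu+e^{-\gamma t/\eps})$,
\[
\E\,\ov X_1\ov X_1^*=S_1,\qquad\E\,\ov Z\,\ov Z^*=S_2,\qquad\E\,\ov X\,\ov X^*=S,\qquad\E\,\ov\sigma\,\ov\sigma^*=\Sigma.
\]
In particular these four limits are positive semi-definite. Moreover, in $L^2(\Omega)$,
\begin{align}
\ov X_1(t)&=\Phi(t,0)x_1+\int_0^t\Phi(t,s)\,d\ov M_1(s)+O(\mu),\label{repX}\\
\ov Z(t)&=\mu^{-1}\int_0^tU(t,s)\,d\ov M_2(s)+O(\mu+e^{-\gamma t/\eps}).\label{repZ}
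\end{align}
\end{lemma}
\begin{proof}
Second moments are bounded by Lemma \ref{lem:apriori}. By It\^o's formula, $m=\E\,\ov Z\,\ov X_1^*$ satisfies $\eps\dot m=\ov A_{22}m+O(\mu)$, so $m=O(\mu+e^{-\gamma t/\eps})$. Likewise $a=\E\,\ov X_1\ov X_1^*-S_1$ and $b=\E\,\ov Z\,\ov Z^*-S_2$ satisfy
\[
|\dot a|\le K(|a|+|b|+|m|),\qquad|\eps\dot b-\mathcal Lb|\le K(|a|+|m|+\mu).
\]
Lemma \ref{lem:ode} with $\alpha=1$ and $\beta=\mu$ gives the moment estimates. The last two formulas follow from variation of constants in \eqref{loop}. Indeed, $\int_0^t\Phi\ov A_{12}\ov Z\,ds=O(\mu)$ by \eqref{whitebound}, and $\int_0^tU\,d(\Lambda\ov X_1)=O(\mu)$ by the bound on $U$.
\end{proof}

\section{Structure and loss of approximately optimal linear controllers}\label{sec:struct}

We can now state the non-degeneracy hypothesis. It concerns only the diagonal blocks of $\Sigma$, so the two noises may be fully correlated. Although $W$ is scalar, $\Sigma$ is an average over the state and can have full rank.

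\begin{assumption}\label{ass:nd}
$\Sigma_{11}(t)>0$ for almost every $t\in[0,T]$, and $\Sigma_{22}(t)>0$ for every $t\in[0,T]$.
\end{assumption}

By a \emph{Volterra kernel} we mean a square integrable matrix function on $\{0\le s\le t\le T\}$, which we identify with its integral operator. For such an operator $\mathcal V$ on $L^2(0,T;\R^k)$, the operator $I+\mathcal V$ has a bounded causal inverse, given by the Neumann series \cite[Chapter 1]{Tr}.

\begin{theorem}\label{thm:struct}
Let Assumptions \ref{ass:main} and \ref{ass:nd} hold. If a parameter-free linear controller satisfies $\liminf_{\eps\to0}\eps^{-1}\mathcal E^\eps(u)<\infty$, then it has the form
\begin{equation}\label{volterra}
u(t)=\ov F(t)X(t)+\int_0^tG(t,s)Z(s)\,ds
\end{equation}
for some Volterra kernel $G$.
\end{theorem}
\begin{proof}
We work along a sequence $\eps\to0$ on which $\eps^{-1}\mathcal E^\eps(u)$ is bounded. By \eqref{square}, $v=\mu^{-1}(u-F^\eps X)$ is bounded in $\A$. Since $w=v+\mu^{-1}(F^\eps-\ov F)X$, estimate \eqref{apriori} gives
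\[
\E|X(t)|^2\le K+K\int_0^t\eps^{-1}|F^\eps-\ov F|^2\,\E|X(s)|^2ds.
\]
By \eqref{Fint} and Gronwall's inequality, $\sup_t\E|X(t)|^2\le K$. Hence $w$ is bounded in $\A$.

The change of variables $X\mapsto(X_1,Z)$ is invertible and does not involve $\eps$. Thus $\mathcal KX-\ov FX=G_1X_1+G_2Z$, where the operators $G_1,G_2$ are bounded, causal and independent of $\eps$. From $\mu w=u_0+G_1X_1+G_2Z$ and \eqref{apriori} we get
\begin{equation}\label{small}
\|u_0+G_1\ov X_1+G_2\ov Z\|_\A\le K\mu.
\end{equation}

Fix $\chi\in L^2(0,T;\R^k)$. Put $\phi=G_1^*\chi$ and $y(s)=\int_s^T\Phi(t,s)^*\phi(t)\,dt$. Pair the process in \eqref{small} with $\chi$. By \eqref{whitebound} and \eqref{repX},
\[
(\chi,u_0)+\langle y(0),x_1\rangle+\int_0^T\langle y,d\ov M_1\rangle\longrightarrow0\quad\text{in }L^2(\Omega).
\]
By Lemma \ref{lem:mom}, the variance of the left side tends to $\int_0^T\langle\Sigma_{11}y,y\rangle\,ds$. Therefore $y=0$. It follows that $\phi=-\dot y-A_0^*y=0$ and $(\chi,u_0)=0$. Since $\chi$ is arbitrary, $G_1=0$ and $u_0=0$.

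Now let $(\chi_j)$ be an orthonormal basis of $L^2(0,T;\R^k)$ and put $\phi_j=G_2^*\chi_j$. By \eqref{small} and Parseval's identity, $\sum_j\E|\mu^{-1}(\phi_j,\ov Z)|^2\le K$. Apply \eqref{whitelimit} with $w=0$, Lemma \ref{lem:mom} and Fatou's lemma to obtain
\[
\sum_j\big\|\Sigma_{22}^{1/2}(\ov A_{22}^*)^{-1}\phi_j\big\|^2\le K.
\]
The continuous matrix $\Sigma_{22}$ is uniformly positive definite, so $\sum_j\|G_2^*\chi_j\|^2<\infty$. Thus $G_2$ is Hilbert--Schmidt and has a square integrable kernel. By causality this kernel vanishes for almost all $s>t$.
\end{proof}

It remains to compute the loss of the controllers \eqref{volterra}. Put $H=F'N$, so that $F'X=HX_1+F_2'Z$, and define
\begin{equation}\label{cfast}
c_{\rm fast}=\frac12\int_0^T\tr\big(\ov\Delta F_2'S_2(F_2')^*\big)dt,\qquad
c_{\rm layer}=\frac12\int_0^\infty\tr\big(\widetilde\Delta(\tau)\widehat F(\tau)S(T)\widehat F(\tau)^*\big)d\tau.
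\end{equation}

\begin{theorem}\label{thm:loss}
Let Assumption \ref{ass:main} hold and let $u$ be given by \eqref{volterra}. Let $\kappa$ be the Volterra kernel determined by the operator identity
\begin{equation}\label{kappa}
\big(I+G\ov A_{22}^{-1}B_2\big)\kappa=-G\ov A_{22}^{-1},
\end{equation}
and form the $k\times n$ matrix $\Xi(t,s)=\big(-H(t)\Phi(t,s),\ \kappa(t,s)\big)$. Then
\begin{equation}\label{lossformula}
\begin{split}
\lim_{\eps\to0}\frac{\mathcal E^\eps(u)}\eps={}&c_{\rm fast}+c_{\rm layer}+\frac12\int_0^T|H(t)\Phi(t,0)x_1|^2_{\ov\Delta(t)}dt\\
&+\frac12\int_0^T\!\!\int_0^t\tr\big(\ov\Delta(t)\,\Xi(t,s)\Sigma(s)\Xi(t,s)^*\big)ds\,dt.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
We first identify $w=\mu^{-1}GZ$. Let $\rho(t)=\int_0^t|G(t,s)|^2ds$, an integrable function. Applying \eqref{whitebound} to the rows of $G(t,\cdot)$ gives $\E|w(t)|^2\le K\rho(t)(1+\E\int_0^t|w|^2)$. By Gronwall's inequality,
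\begin{equation}\label{domin}
\E|w(t)|^2\le K\rho(t)\quad\text{for a.e. }t.
\end{equation}
By \eqref{whitelimit}, the random vector
\[
w(t)+\int_0^tG(t,s)\ov A_{22}^{-1}(s)\big(B_2w(s)\,ds+d\ov M_2(s)\big)
\]
tends to zero in $L^2(\Omega)$ for almost every $t$. Its second moment is at most $K\rho(t)$, so it tends to zero in $\A$. By \eqref{kappa} and the stochastic Fubini theorem, the same expression vanishes when $w$ is replaced by $w^0(t)=\int_0^t\kappa(t,s)\,d\ov M_2(s)$. Since $I+G\ov A_{22}^{-1}B_2$ is invertible, $\|w-w^0\|_\A\to0$.

Next we decompose the integrand of \eqref{square}. By \eqref{diff}, \eqref{domin} and the integrability of $\rho$, we have $\sup_t\E|X(t)-\ov X(t)|^2\to0$. In view of \eqref{Fint}, this gives $\mu^{-1}(F^\eps-\ov F)(X-\ov X)\to0$ in $\A$. Using \eqref{Fexp} and \eqref{repX}, we conclude that
\[
\mu^{-1}(u-F^\eps X)=w-\mu^{-1}(F^\eps-\ov F)X=\xi_1-\xi_2-\xi_3+o(1)\quad\text{in }\A,
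\]
where
\[
\xi_1=-H(t)\Phi(t,0)x_1+\int_0^t\Xi(t,s)\,d\ov M(s),\qquad\xi_2=F_2'\ov Z,\qquad\xi_3=\mu^{-1}\widehat F(\tau)\ov X.
\]
There is an integrable function $\rho_1$, independent of $\eps$, with $\E|\xi_1(t)|^2+\E|\xi_2(t)|^2\le\rho_1(t)$. Also $\E|\xi_3(t)|^2\le K\eps^{-1}e^{-2\gamma\tau}$.

The three processes are asymptotically orthogonal. To see this, note that for fixed $t$ the function $s\mapsto\mu^{-1}e^{-\gamma(t-s)/\eps}$ tends weakly to zero in $L^2(0,t)$. The cross terms in \eqref{square} which involve $\xi_3$ are thus bounded by
\[
K\int_0^T\sqrt{\rho_1(t)}\,\mu^{-1}e^{-\gamma(T-t)/\eps}dt\longrightarrow0.
\]
By \eqref{repZ} and It\^o's isometry, for almost every $t$,
\[
|\E\,\xi_1(t)\xi_2(t)^*|\le K\int_0^t|\Xi(t,s)|\,\mu^{-1}e^{-\gamma(t-s)/\eps}ds+K\sqrt{\rho_1(t)}\,(\mu+e^{-\gamma t/\eps})\longrightarrow0.
\]
The remaining cross term therefore vanishes by dominated convergence.

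Finally, $\Delta^\eps\to\ov\Delta$ boundedly on $[0,T)$. By Lemma \ref{lem:mom} and It\^o's isometry, $\frac12\E\int|\xi_1|^2_{\Delta^\eps}$ converges to the sum of the two integrals in \eqref{lossformula}, and $\frac12\E\int|\xi_2|^2_{\Delta^\eps}\to c_{\rm fast}$. For $\xi_3$ we substitute $t=T-\eps\tau$. For fixed $\tau$ we have $\Delta^\eps\to\widetilde\Delta(\tau)$ and $\E\,\ov X\,\ov X^*\to S(T)$. Dominated convergence gives $\frac12\E\int|\xi_3|^2_{\Delta^\eps}\to c_{\rm layer}$.
\end{proof}

\section{The least loss and the expansion of the value function}\label{sec:main}

Under Assumption \ref{ass:nd}, let $\Theta=\Sigma_{12}\Sigma_{22}^{-1}$. This is the regression coefficient of the slow noise on the fast noise, familiar from Kalman filtering with correlated noises. Let $Y$ solve
\[
\dot Y=A_0Y+YA_0^*+\Sigma_{11}-\Theta\Sigma_{21},\qquad Y(0)=x_1x_1^*,
\]
so that $0\le Y\le S_1$. With the constants \eqref{cfast}, define
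\[
c_{\rm slow}=\frac12\int_0^T\tr(\ov\Delta HYH^*)\,dt,\qquad c_*=c_{\rm fast}+c_{\rm layer}+c_{\rm slow}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:main} and \ref{ass:nd} hold.
\begin{enumerate}
\item For every parameter-free linear controller, $\lim_{\eps\to0}\eps^{-1}\mathcal E^\eps(u)$ exists and lies in $[c_*,\infty]$.
\item The limit equals $c_*$ for the controller
\begin{equation}\label{comp}
u=\ov FX+H\eta,\qquad\dot\eta=A_0\eta-\Theta\,(A_{21}X_1+A_{22}X_2+B_2u),\qquad\eta(0)=0\in\R^{n_1}.
\end{equation}
\item For the feedback $u=\ov FX$ of \cite{GTYZ}, the limit equals
\[
\ov c=c_*+\frac12\int_0^T\tr\big(\ov\Delta H(S_1-Y)H^*\big)dt.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If the lower limit in (1) is infinite, there is nothing to prove. Otherwise Theorems \ref{thm:struct} and \ref{thm:loss} show that the limit exists and is given by \eqref{lossformula}. Put $\kappa_*(t,s)=H(t)\Phi(t,s)\Theta(s)$. Completing the square gives
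\[
\Xi\Sigma\Xi^*=H\Phi(\Sigma_{11}-\Theta\Sigma_{21})\Phi^*H^*+(\kappa-\kappa_*)\Sigma_{22}(\kappa-\kappa_*)^*.
\]
By the variation of constants formula for $Y$, \eqref{lossformula} becomes
\[
\lim_{\eps\to0}\frac{\mathcal E^\eps(u)}\eps=c_*+\frac12\int_0^T\!\!\int_0^t\tr\big(\ov\Delta(t)(\kappa-\kappa_*)\Sigma_{22}(s)(\kappa-\kappa_*)^*\big)ds\,dt.
\]
This proves (1).

For the controller \eqref{comp} we have $\dot\eta=A_0\eta-\Theta(\ov A_{22}Z+B_2H\eta)$. Hence $H\eta=-\kappa_*(\ov A_{22}Z+B_2H\eta)$, and the controller has the form \eqref{volterra} with $G=-(I+\kappa_*B_2)^{-1}\kappa_*\ov A_{22}$. It follows that $I+G\ov A_{22}^{-1}B_2=(I+\kappa_*B_2)^{-1}$. So $\kappa=\kappa_*$ solves \eqref{kappa}, which proves (2).

For (3), take $G=\kappa=0$ in \eqref{lossformula} and use the variation of constants formula for $S_1$.
\end{proof}

The controller \eqref{comp} depends on $x_1$ through $\Theta$. This dependence disappears when $n_1=1$, since $\Sigma$ is then proportional to $x_1^2$.

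\begin{corollary}
Let Assumptions \ref{ass:main} and \ref{ass:nd} hold.
\begin{enumerate}
\item If $\ov F(T)\neq0$ or $F_2'\not\equiv0$, then $c_*>0$.
\item Suppose also that $n_1=1$, or that $\Sigma(t)>0$ for almost every $t$. Then either $u=\ov FX$ already has loss $O(\eps^2)$, or no parameter-free linear controller has loss $o(\eps)$ along any sequence $\eps\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{moments} and Assumption \ref{ass:nd}, $S_1$, $S_2$ and hence $S$ are positive definite for $t>0$. So $c_*=0$ forces $F_2'\equiv0$ and $\widehat F\equiv0$. Since $\widehat F(0)=-\ov F(T)$, this proves (1).

In (2) we have $Y(t)>0$ for $t>0$. For $n_1=1$ this is because Assumption \ref{ass:nd} implies $x_1\ne0$. Thus $c_*=0$ also forces $H\equiv0$, and so $F'\equiv0$. In that case \eqref{square}, \eqref{Fexp} and \eqref{diff} show that the feedback $\ov F$ has loss $O(\eps^2)$. If $c_*>0$, apply Theorem \ref{thm:main}(1).
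\end{proof}

The cross-covariance $\Sigma_{12}$, which drives the compensator, also determines the first correction to the value.

\begin{theorem}\label{thm:value}
Under Assumption \ref{ass:main},
\[
V^\eps=\frac12\langle\ov p(0)x_1,x_1\rangle+\sqrt\eps\int_0^T\tr(\ov q_1\Sigma_{21})\,dt+O(\eps).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:opt} and Theorem \ref{thm:exp}, $V^\eps=\frac12\langle(\ov p(0)+\mu p'(0))x_1,x_1\rangle+O(\eps)$. By \eqref{variation} and \eqref{first},
\[
\diag(-\dot p',0)=\ov A^*\Pi'+(\Pi')^*\ov A+\ov C^*\Gamma'\ov C.
\]
Multiply by $S$ and take the trace. Using \eqref{Fprime} and $\ov AN=\binom{A_0}0$, we find
\[
-\tr(\dot p'S_1)=\tr\big(p'(A_0S_1+S_1A_0^*+\Sigma_{11})\big)+\tr\big(q_2'(\ov A_{22}S_2+S_2\ov A_{22}^*+\Sigma_{22})\big)+2\tr(\ov q_1\Sigma_{21}).
\]
By \eqref{moments}, this says that $\frac d{dt}\tr(p'S_1)=-2\tr(\ov q_1\Sigma_{21})$. Integrate over $[0,T]$ and use $p'(T)=0$.
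\end{proof}

\section{Examples}\label{sec:ex}

In both examples $n_1=k=1$, $Q=I$, $R=1$, $T=1$ and $x_1=1$.

\begin{example}\label{ex:scalar}
For $a>0$ and $b\in\{0,1\}$, consider
\[
dX_1=\big(-\tfrac{a^2}2X_1+X_2-au\big)dt+(aX_1+u)\,dW,\qquad
\eps\,dX_2=-X_2\,dt+\mu(X_1+bX_2)\,dW.
\]
Assumption \ref{ass:main} holds because $b^2<2$. Here $\Delta=1+p$ and $F=-\frac{\mu q_1}{1+p}(1,\ b-a\mu)$. Thus $\ov F=\widehat F=0$, $\Lambda=0$ and $A_0=-a^2/2$. The reduced system is
\[
-\dot{\ov p}=1+\ov q_2,\qquad\ov q_1=\ov p+b\ov q_2,\qquad(2-b^2)\ov q_2=1.
\]

Take first $a=b=1$. Then $\ov p=2(1-t)$, $\ov q_1=\ov\Delta=3-2t$ and $H=F_2'=-1$. Moreover,
\[
S_1=S_2=1,\qquad\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad Y=\frac{1+e^{-t}}2.
\]
Assumption \ref{ass:nd} holds, and Theorems \ref{thm:main} and \ref{thm:value} give
\[
V^\eps=1+2\sqrt\eps+O(\eps),\qquad\ov c=2,\qquad c_*=\frac74+\frac1{4e}.
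\]
The minimiser \eqref{comp} is $u=-\eta$ with $\dot\eta=(X_2-\eta)/2$. The solutions of \eqref{reduced}, \eqref{first} and \eqref{moments} depend continuously on the data, since $\partial_qg$ and $\mathcal L$ are invertible. Hence both assumptions, the inequalities $0<c_*<\ov c$ and the exact rate $\sqrt\eps$ of the value persist for all nearby data.

Take next $b=0$ and any $a>0$. Then $\ov q_1=\ov p=\frac32(1-t)$, $F_2'=0$, $S_1=1$, $\Sigma=\left(\begin{smallmatrix}a^2&a\\a&1\end{smallmatrix}\right)$ and $Y=e^{-a^2t}$. Assumption \ref{ass:nd} holds again, and
\[
\ov c=\frac12\int_0^1\frac{\ov p^2}{1+\ov p}\,dt,\qquad c_*=\frac12\int_0^1\frac{\ov p^2}{1+\ov p}\,e^{-a^2t}dt.
\]
So $\ov c/c_*\to\infty$ as $a\to\infty$.
\end{example}

When the fast noise is degenerate, the system may itself supply a fast signal of size $\sqrt\eps$, and the lower bound can fail.

\begin{example}
Let $X_2=(\zeta_1,\zeta_2,\zeta_3)$ start from $(0,0,1)$, and let
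\begin{gather*}
dX_1=\big(-\tfrac12X_1+\zeta_2-u\big)dt+(X_1+u)\,dW,\\
\eps\,d\zeta_1=-\zeta_1dt+\mu X_1dW,\qquad\eps\,d\zeta_2=-\zeta_2dt+\mu\zeta_1dW,\qquad\eps\,d\zeta_3=(X_1-\zeta_3)dt.
\end{gather*}
Assumption \ref{ass:main} holds, and $\ov F=\widehat F=0$. The reduced solution is $\ov q_2=\diag(\frac34,\frac12,\frac12)$, $\ov q_1=(0,\ov p,\frac12)$, $\ov p=\frac{11}4(1-t)$. It follows that $F'X=-\lambda\zeta_1$ with $\lambda=\ov p/(1+\ov p)$. Further, $\Sigma_{11}=1$ and $\Sigma_{22}=2S_2=\diag(1,\frac12,0)$. Thus $c_{\rm fast}>0$, and only the condition on $\Sigma_{22}$ in Assumption \ref{ass:nd} fails.

We claim that the parameter-free feedback $u=\lambda z$, with $z=\zeta_3-X_1$, has loss $O(\eps^2)$. Put $m(t)=\sup_{s\le t}\E X_1(s)^2$. By It\^o's isometry, $\E\zeta_1^2$ and $\E\zeta_2^2$ are at most $m$. Since $dz=-\eps^{-1}z\,dt-dX_1$ and $z(0)=0$, It\^o's formula gives $\E z^2\le K\eps m$. Gronwall's inequality for $X_1$ now gives $m\le K$, and so $\E u^2\le K\eps$. The process $\nu=z+\mu\zeta_1$ starts at zero and satisfies
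\[
d\nu=-\eps^{-1}\nu\,dt+\big(\tfrac12X_1-\zeta_2+u\big)dt-u\,dW.
\]
Variation of constants gives $\E\nu^2\le K\eps^2$. By \eqref{Fexp}, $|u-F^\eps X|\le|\nu|+K(\eps+\mu e^{-\gamma\tau})|X|$, and the claim follows from \eqref{square}.
\end{example}

\begin{remark}
Some restriction on the controllers is also necessary. In Example \ref{ex:scalar} with $x_2=0$, the quadratic variation of $X_2$ on $[0,t]$ equals $\eps^{-1}\int_0^t(X_1+bX_2)^2ds$. It determines $\eps$ for every $t>0$, so the optimal control is itself a causal non-linear functional of the path which does not involve $\eps$. We have not determined the least loss of non-linear controllers with finite incremental gain, nor whether the condition on $\Sigma_{11}$ can be removed from Theorem \ref{thm:main}.
\end{remark}

\end{document}
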